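\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{{\sf T}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\risk}{\mathcal R}
\newcommand{\x}{{\bf x}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Large Dimensional Analysis of Multi Task Learning\\ through a Single Stein Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Tiomoko, Couillet and Tiomoko Ali (2020) describes the classification score of the multi-task least squares support vector machine (MTL-LSSVM), trained on a mixture of concentrated random vectors whose dimension $p$ and number $n$ are comparable. Its derivation uses four matrix deterministic equivalents and a separate central limit theorem. This article gives a short and self-contained proof. Removing one training sample yields an approximate integration by parts formula for the ridge estimator. Three test functions in this formula give the mean, the covariance and the law of the score. The only random matrix input is the normalized trace of a single resolvent, and it is proved here.

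The original statement cannot hold literally. Two examples show that its centering weights must change when the classes of a task have different covariances, and that concentration alone does not make the score Gaussian. We prove the amended statement under the original assumptions, with rate $p^{-1/2}$ and for arbitrary class means. It identifies the asymptotic law in all cases and tells exactly when this law is Gaussian.
\end{abstract}

\section{Introduction}

In the multi-task support vector machine of \citet{EP04}, the hyperplane of each task is the sum of a shared part and an individual part. With a quadratic loss \citep{Xu14} the classifier is explicit, so one may hope to predict its performance exactly. \citet{TCT20} do so for $k$ tasks of $m$ classes each, with data drawn from a mixture of concentrated random vectors; Gaussian mixtures are treated in \citep{TTC21}. The main theorem \citep[Section~4.2]{TCT20} asserts that the score of a test vector is asymptotically Gaussian, with a mean and a covariance expressed through matrices of size $km$. These formulas are then used to optimize the training labels.

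The proof starts from the deterministic equivalent of the resolvent obtained by \citet{LC18}. It derives three more matrix equivalents, two of which contain a product of resolvents, and it requires an expansion with two samples removed. Gaussianity is argued separately, from a central limit theorem for projections \citep{Kla07}. Second order equivalents remain the main tool in later studies of ridge regression with several tasks or domains \citep{Ilb24,Wu26}.

Another line of work examines the law of the score for general convex losses. For linear factor mixtures, \citet{ML24} show by leave-one-out arguments that the score is a projection of the test vector plus an independent Gaussian variable, and hence need not be Gaussian. \citet{Yaa26} obtain this decomposition for concentrated data, together with the resulting criterion for Gaussianity, but assume that the estimator has Gaussian fluctuations. \citet{Lou26} proves such fluctuations under a Poincar\'e inequality, by a second order leave-one-out expansion and a general normal approximation argument. \citet{Zha26} also assume a Poincar\'e inequality. They average over the test vector, and identify the law of the score with a Stein kernel and a Hamilton--Jacobi interpolation, for losses of bounded slope (which excludes the quadratic loss). The form of the asymptotic law found below is due to these works. Our contribution is an elementary route to it for MTL-LSSVM:
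\begin{enumerate}
\item one approximate Stein identity (Lemma~\ref{lem:stein}) gives the mean, the covariance and the law of the score. No product of random resolvents is evaluated, no expansion in two samples is made, and no central limit theorem is invoked;
\item the estimates are uniform in the class means. The task-wise centering of the data, which makes the samples dependent, can then be replaced by $k$ large constant features and needs no analysis of its own;
\item the assumptions are those of \citep{TCT20}, and the conclusions hold conditionally on the training set, with error $O(p^{-1/2})$;
\item the statement is corrected in two places where it is false as printed: the centering weights, and the unconditional claim of Gaussianity.
\end{enumerate}
The individual tools are classical. They are the leave-one-out method \citep{EK13}, the trace computation of \citet{SB95}, the scaling argument of \citet{Yat95} for fixed points, and the method of \citet{Ste72} in its characteristic function form \citep{Tik80}.

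\medskip

Section~\ref{sec:framework} sets up the model. Section~\ref{sec:highlights} illustrates the result in a simple case and gives the two counterexamples. Section~\ref{sec:general} explains the method and states the theorem, which is proved in full in the appendix.

\medskip

\noindent{\bf Notation.} The $e_i$ are canonical basis vectors, ${\bf 1}_n$ has all entries equal to one, $\D_v$ is the diagonal matrix with diagonal $v$, and $\imath^2=-1$. Norms are Euclidean for vectors, and operator norms for matrices and multilinear maps. For a possibly random $\xi$, we write $\xi=O(t)$ if $(\E\|\xi\|^q)^{1/q}\le K_q\,t$ for every $q\ge1$, and
\[
\xi\simeq\eta\quad\text{if}\quad \xi-\eta=O(p^{-1/2}).
\]
The constants $K_q$ never depend on $p$, on the index of a sample, or on the class means. Such bounds can be multiplied (by H\"older's inequality), averaged, and passed to conditional expectations. Two tight sequences of random vectors are \emph{equivalent in law} if $\E f(\xi_p)-\E f(\eta_p)\to0$ for all bounded continuous $f$. This holds if and only if the difference of their characteristic functions tends to zero pointwise.

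\section{The MTL-LSSVM Framework}
\label{sec:framework}

\subsection{The classifier}

We call \emph{group} a pair $a=(i,j)$ made of a task $i\le k$ and a class $j\le m$. The training set $X=[x_1,\ldots,x_n]\in\R^{p\times n}$, ordered by task, has $n_a$ samples in group $a$. They all carry the label $\mathcal Y_a\in\R^m$. In a formula involving sample $l$, the letters $a$ and $i$ denote its group and its task. The labels form the rows of $\mathcal Y\in\R^{km\times m}$ (one per group) and of $Y\in\R^{n\times m}$ (one per sample).

Let $\bar x_i$ be the average of the $n_i$ samples of task $i$, and let $\mathring X_i$ be the matrix of these samples with $\bar x_i$ subtracted. Let $Z$ and $P$ be block diagonal, with blocks $\mathring X_i$ and ${\bf 1}_{n_i}$ respectively. For hyperparameters $\lambda\ge0$ and $\gamma\in(0,\infty)^k$, put
\[
N=kp,\qquad A=(\D_\gamma+\lambda{\bf 1}_k{\bf 1}_k^\T)\otimes I_p,\qquad \Lambda=I_n+\tfrac1NZ^\T AZ .
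\]
The score of $\x\in\R^p$ for task $i$, as defined in \citep[Section~2.1]{TCT20}, is
\begin{equation}
\label{eq:score}
g_i(\x)=\tfrac1N(Y-Pb)^\T\Lambda^{-1}Z^\T A\big(e_i\otimes(\x-\bar x_i)\big)+b_i\in\R^m,
\end{equation}
where $b=(P^\T\Lambda^{-1}P)^{-1}P^\T\Lambda^{-1}Y$ has rows $b_i^\T$. This is a ridge regression with one free intercept per task.

\begin{proposition}
\label{prop:form}
Let $F_i=A^{1/2}(e_i\otimes I_p)\in\R^{N\times p}$. For $\theta\in\R^m$ and $y_a=\theta^\T\mathcal Y_a$, we have $\theta^\T g_i(\x)=v^\T F_i\x+\beta_i$, where $(v,\beta)\in\R^N\times\R^k$ minimizes
\begin{equation}
\label{eq:empirical}
\|v\|^2+\frac1N\sum_{l=1}^n\big(y_a-v^\T F_ix_l-\beta_i\big)^2 .
\end{equation}
\end{proposition}
\begin{proof}
This is checked in Section~\ref{app:form}.
\end{proof}

\subsection{Data model and growth regime}

The integers $k,m$ and the hyperparameters are fixed, and $\mathcal Y$ is deterministic and bounded. The following are the two assumptions of \citep{TCT20}.

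\begin{assumption}[Concentrated data]
\label{ass:data}
The samples are independent. Those of group $a$ share a law $\mathcal L_a$, with mean $\mu_a$ and covariance $\Sigma_a$. For some constants $K,c>0$, each $1$-Lipschitz real function of $X$ deviates from its median by $t$ or more with probability at most $Ke^{-(t/c)^2}$. The test vector $\x$ follows one of the laws $\mathcal L_a$ and is independent of $X$.
\end{assumption}

\begin{assumption}[Proportional growth]
\label{ass:growth}
The ratio $n/p$ and the proportions $n_a/n$ have positive finite limits.
\end{assumption}

No bound is placed on the $\mu_a$. The $\Sigma_a$ may be singular and need not commute.

\section{Highlights in a Two-Class Setting}
\label{sec:highlights}

Take one task and two classes of $p$ samples each, with $A=I_p$, means $\pm\mu$ and covariances $s_1I_p$, $s_2I_p$. Consider a coordinate of the score for which the labels are $\pm1$. Define $\delta_1,\delta_2,\tau>0$, which do not depend on $p$, by
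\[
\delta_j=\frac1{1+s_j\tau},\qquad \tau=\frac1{1+\delta_1s_1+\delta_2s_2}.
\]
Theorem~\ref{th:main} below then says that the score is equivalent in law to $\bar v^\T\x+\bar\beta$ plus an independent centered Gaussian variable, where $(\bar v,\bar\beta)$ minimizes
\[
\tau^{-1}\|v\|^2+\delta_1(1-\mu^\T v-\beta)^2+\delta_2(-1+\mu^\T v-\beta)^2 .
\]
Two special cases show why the original statement must be amended.

\subsection{The centering weights}
\label{sec:ex1}

Let the data be Gaussian, with $\mu=0$, $s_1=1$ and $s_2=2$. In both classes the mean score tends to
\[
\bar\beta=\frac{\delta_1-\delta_2}{\delta_1+\delta_2}=\frac{\tau}{2+3\tau}>0 .
\]
The formula of \citep{TCT20} centers the labels with the class proportions and predicts $0$. Its derivation treats the centered samples as independent, and so misses the correlation between $\bar x_i$ and the learned hyperplane. The correct weights are proportional to the $\delta_j$.

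\subsection{The shape of the limit}
\label{sec:ex2}

Let now $\mu=e_1$ and $s_1=s_2=1$. Give the noise independent coordinates, the first uniform on $[-\sqrt3,\sqrt3]$ and the others standard Gaussian. Then $X$ is a Lipschitz image of a standard Gaussian matrix, so Assumption~\ref{ass:data} holds. One finds $\delta_1=\delta_2=1/\sqrt2$ and $\bar v=\sqrt2\,e_1/(1+2\sqrt2)$. The limit of the score is the sum of a nondegenerate uniform variable and an independent Gaussian one. Its characteristic function has zeros, so it is not Gaussian.

This is an instance of the phenomenon described by \citet{ML24}. The projection theorem used in \citep{TCT20} applies to \emph{most} directions, whereas $\bar v$ is imposed by the class means.

\section{The General Setting}
\label{sec:general}

\subsection{Ideas of the proof}

A ridge estimator $w$ satisfies $w=\frac1N\sum_l\alpha_lu_l$, where the $u_l$ are the features and the $\alpha_l$ the residuals. We pair this equation with a smooth vector field evaluated at $w$, and expand the $l$-th term to first order around the estimator trained without sample $l$. Integrating over $u_l$ then involves only its first two moments. The outcome has the form
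\[
\E\big[(w-\bar w)^\T h(w)\big]\simeq\frac1N\,\E\tr\big(H\,Dh(w)\,Q\big),
\]
where $\bar w$ and $H$ are deterministic, $Dh$ is the Jacobian of $h$, and $Q$ is the resolvent of the features. This resembles Gaussian integration by parts. A constant $h$ gives the mean, and an affine $h$ gives the variance. An exponential $h$, averaged over the test vector, gives a differential equation for the characteristic function. The averaging matters: a centered test vector $z$ has norm of order $\sqrt p$, but $\E_z[z\,e^{\imath z^\T v}]$ is bounded. Since $Q$ appears only once and inside a normalized trace, very little needs to be known about it.

\medskip

We now define the deterministic quantities. For $a=(i,j)$, let $\rho_a=n_a/N$ and $S_a=F_i\Sigma_aF_i^\T$. Let $\delta\in(0,\infty)^{km}$ solve
\begin{equation}
\label{eq:delta}
\delta_a=\frac{\rho_a}{1+\frac1N\tr S_aR},\qquad R=\Big(I+\sum_a\delta_aS_a\Big)^{-1},
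\end{equation}
and define the $km\times km$ matrices
\begin{equation}
\label{eq:kappa}
\mathcal T_{aa'}=\frac{\delta_a\delta_{a'}}N\tr(S_aRS_{a'}R),\qquad
\mathcal K=\mathcal T(\D_\rho-\mathcal T)^{-1},\qquad \kappa_{aa'}=\frac{\mathcal K_{aa'}}{\delta_a}.
\end{equation}
Lemma~\ref{lem:trace} shows that these are well defined. Center the means and the labels within each task, with weights $\pi_{ij}=\delta_{ij}/\sum_{j'}\delta_{ij'}$:
\begin{equation}
\label{eq:centering}
\mathring\mu_{ij}=\mu_{ij}-\sum_{j'}\pi_{ij'}\mu_{ij'},\qquad
\mathring{\mathcal Y}_{ij}=\mathcal Y_{ij}-\sum_{j'}\pi_{ij'}\mathcal Y_{ij'} .
\end{equation}
Finally, let $\mathbb M\in\R^{N\times km}$ have columns $\sqrt{\delta_a}\,F_i\mathring\mu_a$, and put
\[
\Gamma=(I_{km}+\mathbb M^\T R\,\mathbb M)^{-1},\qquad
\mathcal V_a=\D_{\kappa_{a\cdot}}+\mathbb M^\T R\Big(S_a+\sum_{a'}\delta_{a'}\kappa_{aa'}S_{a'}\Big)R\,\mathbb M .
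\]

\subsection{Asymptotics of the score}

\begin{theorem}
\label{th:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:growth} hold, let $a=(i,j)$, and let $\x$ have mean $\mu_a$ and covariance $\Sigma_a$. With ${\bf Y}=\D_\delta^{1/2}\mathring{\mathcal Y}$, define
\[
\mathfrak m=\mathcal Y-\D_\delta^{-1/2}\,\Gamma\,{\bf Y},\qquad
C_a={\bf Y}^\T\Gamma\,\mathcal V_a\Gamma\,{\bf Y},\qquad
B_i=F_i^\T R\,\mathbb M\,\Gamma\,{\bf Y},
\]
and let $\mathfrak m_a^\T$ be row $a$ of $\mathfrak m$. These matrices are bounded, $\Omega_a=C_a-B_i^\T\Sigma_aB_i$ is positive semidefinite, and the following hold.
\begin{enumerate}
\item[(i)] $\E[g_i(\x)\mid X]\simeq\mathfrak m_a$ and $\Cov[g_i(\x)\mid X]\simeq C_a$.
\item[(ii)] For each fixed $\theta\in\R^m$,
\[
\E\big[e^{\imath\theta^\T g_i(\x)}\mid X\big]\simeq
e^{\imath\theta^\T\mathfrak m_a-\frac12\theta^\T\Omega_a\theta}\;\E\big[e^{\imath\theta^\T B_i^\T(\x-\mu_a)}\big].
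\]
Thus $g_i(\x)$ is equivalent in law to the sum of $B_i^\T(\x-\mu_a)$ and an independent $\mathcal N(\mathfrak m_a,\Omega_a)$ vector.
\item[(iii)] The score $g_i(\x)$ is equivalent in law to $\mathcal N(\mathfrak m_a,C_a)$ if and only if $B_i^\T(\x-\mu_a)$ is equivalent in law to $\mathcal N(0,B_i^\T\Sigma_aB_i)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof occupies Sections~\ref{app:model}--\ref{app:main}.
\end{proof}

The estimates (i) and (ii) also hold without conditioning. Since all moments are controlled, their errors tend to zero almost surely, by the Borel--Cantelli lemma.

\begin{remark}[On the original statement]
\label{rem:original}
The expressions of $\mathfrak m$ and $C_a$ are those of \citep{TCT20}, where $R$ is written $\bar{\tilde Q}_0$ and $S_a$ is written $A^{1/2}S_{ij}A^{1/2}$. The ratio $c_{ij}/c_0$ in that article has to be read as $n_{ij}/(kp)$, the value used in its appendix. Its traces also contain rank-one terms, which are negligible (Section~\ref{app:agreement}).

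There are two changes of substance, forced by Sections~\ref{sec:ex1} and~\ref{sec:ex2}. The first is the centering \eqref{eq:centering} of labels and means. It reduces to centering with the class proportions $n_{ij}/n_i$ when the classes of each task share a covariance. The second is the condition in (iii).
\end{remark}

\begin{remark}[On universality]
The training laws enter the theorem only through their means and covariances. The condition in (iii) concerns $m$ deterministic projections of the test vector alone. It holds when $\x$ is Gaussian. It also holds when $\x=\mu_a+\Sigma_a^{1/2}\zeta$ with $\zeta$ uniform on the sphere of radius $\sqrt p$, because $\zeta$ is then a standard Gaussian vector times a scalar that tends to one.
\end{remark}

\section{Concluding remarks}

The mean, the covariance and the law of the MTL-LSSVM score follow from one first order expansion of the normal equations. The proof also explains the matrices of \citep{TCT20}. The matrix $\Gamma$ maps labels to residuals in a population regression where group $a$ has weight $\delta_a$. The matrix $\mathcal K$ solves the linear system in which the risks of the groups create estimation noise, and this noise adds to the risks. Label optimization based on the first two moments of the score is therefore justified for all concentrated mixtures, once the centering \eqref{eq:centering} is used. Error probabilities should be computed from the law in (ii) unless the condition in (iii) holds.

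\appendix
\section{Proofs}

\subsection{Ridge form of MTL-LSSVM}
\label{app:form}

Since $ZP=0$, we have $\Lambda P=P$. Hence $b=(P^\T P)^{-1}P^\T Y$, and $b_i$ is the average label of task $i$. Minimizing \eqref{eq:empirical} over $\beta$ gives $\beta_i=\theta^\T b_i-v^\T F_i\bar x_i$ and leaves $\|v\|^2+\frac1N\|(Y-Pb)\theta-Z^\T A^{1/2}v\|^2$. The minimizer is $v=\frac1NA^{1/2}Z\Lambda^{-1}(Y-Pb)\theta$. Comparison with \eqref{eq:score} proves Proposition~\ref{prop:form}.

\subsection{Ridge regression on a mixture}
\label{app:model}

Up to Section~\ref{app:three} we study a ridge regression without intercept. The features $u_1,\ldots,u_n\in\R^d$ are independent, with $d=O(N)$. A sample of group $a$ has a bounded deterministic label $y_a\in\R$ and is written $u_l=\nu_a+z_l$. The mean $\nu_a$ is arbitrary. The vector $z_l$ is centered, has covariance $S_a$, and is \emph{concentrated}, in the sense that $f(z_l)-\E f(z_l)=O(1)$ uniformly over $1$-Lipschitz $f$. The quantities $\delta,R,\mathcal T,\mathcal K,\kappa$ are defined from the $S_a$ by \eqref{eq:delta} and \eqref{eq:kappa}.

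Let $\risk_a(v)=(y_a-\nu_a^\T v)^2+v^\T S_av$ be the risk of $v$ on group $a$, and set
\begin{gather*}
w=\argmin_v\ \|v\|^2+\frac1N\sum_l(y_a-u_l^\T v)^2,\qquad
\bar w=\argmin_v\ \|v\|^2+\sum_a\delta_a\risk_a(v),\\
\omega_a=\sum_{a'}\kappa_{aa'}\delta_{a'}\risk_{a'}(\bar w).
\end{gather*}

\begin{proposition}
\label{prop:ridge}
Let $z$ be centered, concentrated, of covariance $S_a$ and independent of the samples. Then, uniformly in the means,
\[
\nu_a^\T w\simeq\nu_a^\T\bar w,\qquad
w^\T S_aw\simeq\bar w^\T S_a\bar w+\omega_a,\qquad
\E_z\,e^{\imath z^\T w}\simeq e^{-\omega_a/2}\,\E\,e^{\imath z^\T\bar w}.
\]
\end{proposition}

The proof uses three standard facts.

\medskip
\noindent{\bf (F1) Linear and quadratic forms.} \emph{Let $z\in\R^d$ be centered and concentrated, with covariance $S$. Let $v=O(1)$ and $B=O(1)$ be a complex vector and a complex matrix, independent of $z$. Then}
\[
v^\T z=O(1),\qquad S=O(1),\qquad z=O(\sqrt N),\qquad \tfrac1Nz^\T Bz\simeq\tfrac1N\tr SB .
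\]
By conditioning and scaling, take $v$ and $B$ deterministic of norm at most one. Linear forms and the norm are Lipschitz and $\E\|z\|^2=\tr S$, which gives the first three claims. If $B$ is real and $0\preceq B\preceq I$, then $f=\|B^{1/2}z\|$ is $1$-Lipschitz in $z$ and $\E f=O(\sqrt N)$. Hence $f^2=(\E f)^2+O(\sqrt N)$, and so $f^2=\E f^2+O(\sqrt N)$. The symmetric part of a general $B$ is a combination of four such matrices.

\medskip
\noindent{\bf (F2) Stability implies concentration.} \emph{Let $\xi$ be a scalar function of the samples. Suppose that, for each $l$, $\xi-\xi_{-l}=O(1/N)$ for some function $\xi_{-l}$ of the samples other than $u_l$. Then $\xi\simeq\E\xi$.}

Let $\E_l$ denote expectation given $u_1,\ldots,u_l$. Then $\xi-\E\xi$ is the sum of the martingale differences $\Delta_l=(\E_l-\E_{l-1})(\xi-\xi_{-l})=O(1/N)$. The claim follows from the inequality of \citet{Bur73}, in the form $\|\sum_l\Delta_l\|_{L^q}^2\le K_q\sum_l\|\Delta_l\|_{L^q}^2$ for $q\ge2$.

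\medskip
\noindent{\bf (F3) Low rank changes.} \emph{If $M,M'\succeq0$ and $M-M'$ has rank $s$, then for every $B$,}
\[
\big|\tr B(I+M)^{-1}-\tr B(I+M')^{-1}\big|\le s\|B\| .
\]
Indeed, the difference of the two inverses has rank $s$ and norm at most one.

\subsection{Calculus of normalized traces}

Let $Q=(I+\frac1N\sum_lu_lu_l^\T)^{-1}$. A subscript $-l$ means that sample $l$ is omitted, the factor $1/N$ being unchanged.

\begin{lemma}[Traces]
\label{lem:trace}
Equation~\eqref{eq:delta} has a unique positive solution, whose entries are bounded above and away from zero. The matrix $(\D_\rho-\mathcal T)^{-1}$ exists, is bounded, and has nonnegative entries. For deterministic $B=O(1)$,
\[
\tfrac1N\tr BQ_{-l}\simeq\tfrac1N\tr BQ\simeq\tfrac1N\tr BR .
\]
\end{lemma}

\begin{proof}
\emph{The fixed point.} Write $R(\delta)$ for the matrix in \eqref{eq:delta}. The right-hand side of the equation for $\delta$ maps $\prod_a[0,\rho_a]$ continuously into itself, with values bounded away from zero. A solution therefore exists by Brouwer's theorem.

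The equation reads $\psi(\delta)=\rho$, where $\psi_a(\delta)=\delta_a+\frac1N\tr\delta_aS_aR(\delta)$. Given any positive $\delta,\delta'$, let $t\ge1$ be the largest of all the ratios $\delta'_a/\delta_a$ and $\delta_a/\delta'_a$. By symmetry, suppose $t=\delta'_a/\delta_a$. Then $R(\delta')^{-1}\preceq tR(\delta)^{-1}$, so $\delta'_aR(\delta')\succeq\delta_aR(\delta)$ and $\psi_a(\delta')-\psi_a(\delta)\ge(t-1)\delta_a$. This proves uniqueness. For $\delta,\delta'$ bounded above and away from zero, it also gives
\begin{equation}
\label{eq:stability}
\delta'-\delta=O\big(\|\psi(\delta')-\psi(\delta)\|\big).
\end{equation}

\emph{The inverse.} The matrix $\D_\rho^{-1}\mathcal T$ has nonnegative entries. Its row $a$ sums to
\[
\frac{\delta_a}{\rho_aN}\tr S_a(R-R^2)\le\frac{\delta_a}{\rho_aN}\tr S_aR=1-\frac{\delta_a}{\rho_a},
\]
which is bounded away from one. The Neumann series gives the claim.

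\emph{The traces.} Setting all the $\nu_a$ to zero changes $\sum_lu_lu_l^\T$ by a matrix of rank at most $2km$. By (F3) we may thus assume $u_l=z_l$. By (F3) and (F2),
\[
\tfrac1N\tr BQ_{-l}\simeq\tfrac1N\tr BQ\simeq\tfrac1N\tr B\bar Q,\qquad\text{where }\bar Q=\E Q .
\]
Put $\delta'_a=\rho_a/(1+\frac1N\tr S_a\bar Q)$ and $R'=R(\delta')$. Multiply $I=Q+\frac1N\sum_lQz_lz_l^\T$ on the right by $R'B$, and take the expected normalized trace. The Sherman--Morrison formula and (F1) give
\begin{align*}
\tfrac1N\tr R'B&=\tfrac1N\tr\bar QR'B+\frac1N\sum_l\E\,\frac{\frac1Nz_l^\T R'BQ_{-l}z_l}{1+\frac1Nz_l^\T Q_{-l}z_l}\\
&\simeq\tfrac1N\tr\bar Q\Big(I+\sum_a\delta'_aS_a\Big)R'B=\tfrac1N\tr\bar QB .
\end{align*}
The choice $B=S_a$ shows that $\psi(\delta')\simeq\rho$. By \eqref{eq:stability}, $\delta'\simeq\delta$, and hence $R'\simeq R$.
\end{proof}

\subsection{The Stein identity}

\paragraph{A priori bounds.} The minimum of the cost defining $w$ is $\frac1N\sum_ly_a^2-w^\T Q^{-1}w$, and it is nonnegative. So $\|Q^{-1/2}w\|$, and with it $\|w\|$, is bounded by a constant. The empirical mean $\hat\nu_a$ of group $a$ satisfies $Q^{-1}\succeq\rho_a\hat\nu_a\hat\nu_a^\T$, whence $\|Q^{1/2}\hat\nu_a\|\le\rho_a^{-1/2}$. Each coordinate of $\hat\nu_a-\nu_a$ is $O(N^{-1/2})$ by (F2), so $\hat\nu_a-\nu_a=O(1)$. Therefore, whatever the size of the means,
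\begin{equation}
\label{eq:apriori}
Q^{1/2}\nu_a=O(1),\qquad \nu_a^\T w=O(1).
\end{equation}
The same bounds hold for $Q_{-l}$ and $w_{-l}$. We fix a centered ball $\mathcal B$ of constant radius containing $w$ and all the $w_{-l}$. On the deterministic side,
\[
\bar w=G\sum_a\delta_ay_a\nu_a,\qquad G=\Big(I+\sum_a\delta_a(S_a+\nu_a\nu_a^\T)\Big)^{-1}.
\]
Here $\|G\|\le1$ and $\|G^{1/2}\nu_a\|\le\delta_a^{-1/2}$. Hence $\bar w$, $\nu_a^\T\bar w$ and $\omega_a$ are bounded.

\paragraph{Removing one sample.} Let $\alpha_l=y_a-u_l^\T w$ and $r_l=y_a-u_l^\T w_{-l}$. The normal equations for $w$ and $w_{-l}$ give
\begin{equation}
\label{eq:loo}
w=\frac1N\sum_l\alpha_lu_l,\qquad w-w_{-l}=\frac{\alpha_l}NQ_{-l}u_l,\qquad
\alpha_l=\frac{r_l}{1+\frac1Nu_l^\T Q_{-l}u_l}.
\end{equation}
By \eqref{eq:apriori}, (F1) and Lemma~\ref{lem:trace}, we have $r_l=O(1)$, $Q_{-l}u_l=O(\sqrt N)$ and $\frac1Nu_l^\T Q_{-l}u_l\simeq\frac1N\tr S_aR$. It follows that
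\begin{equation}
\label{eq:small}
\alpha_l\simeq\frac{\delta_a}{\rho_a}r_l,\qquad w\simeq w_{-l},\qquad v^\T(w-w_{-l})=O(1/N).
\end{equation}
The last estimate holds for every function $v$ of the other samples with $Q_{-l}^{1/2}v=O(1)$, since then $v^\T Q_{-l}u_l=O(1)$. In particular it holds when $v$ is one of the means.

Let $f$ be a deterministic function whose gradient and Hessian are bounded by a constant on $\mathcal B$. Taylor's formula at $w_{-l}$ and \eqref{eq:small} give $f(w)-f(w_{-l})=O(1/N)$. By (F2),
\begin{equation}
\label{eq:conc}
f(w)\simeq\E f(w),\qquad \nu_a^\T w\simeq\E\,\nu_a^\T w,\qquad
\risk_a(w_{-l})\simeq\risk_a(w)\simeq\varepsilon_a,
\end{equation}
where $\varepsilon_a=\E\,\risk_a(w)=O(1)$. The claim on $\risk_a$ follows from the other two, with $f(v)=v^\T S_av$.

\begin{lemma}[Stein identity]
\label{lem:stein}
Let $h:\R^d\to\mathbb C^d$ be deterministic and of class $C^2$, with $G^{1/2}h$, $Dh$ and $D^2h$ bounded by a constant on $\mathcal B$. Then
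\[
\E\big[(w-\bar w)^\T h(w)\big]\simeq\frac1N\,\E\tr\big(H\,Dh(w)\,Q\big),\qquad
H=\sum_a\frac{\delta_a^2}{\rho_a}\,\varepsilon_aS_aR .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:loo}, $w^\T Gh(w)=\frac1N\sum_l\alpha_lu_l^\T Gh(w)$. Since $\|w-w_{-l}\|^2=O(1/N)$, Taylor's formula gives
\[
h(w)=h(w_{-l})+\frac{\alpha_l}NDh(w_{-l})Q_{-l}u_l+O(1/N).
\]
As $\alpha_l=O(1)$ and $Gu_l=O(\sqrt N)$, we obtain
\begin{align*}
\alpha_lu_l^\T Gh(w)
&\simeq\alpha_l\,u_l^\T Gh(w_{-l})+\alpha_l^2\,\tfrac1Nu_l^\T G\,Dh(w_{-l})Q_{-l}u_l\\
&\simeq\frac{\delta_a}{\rho_a}\,r_lu_l^\T Gh(w_{-l})+\frac{\delta_a^2}{\rho_a^2}\,r_l^2\,\tfrac1N\tr\big(S_aG\,Dh(w_{-l})Q_{-l}\big).
\end{align*}
The second line uses \eqref{eq:small} and (F1). For its first term, note that $u_l^\T Gh(w_{-l})=O(1)$ because $G^{1/2}\nu_a$ and $G^{1/2}h$ are bounded. In the quadratic form, $u_l$ may be replaced by $z_l$ because $G\nu_a$ and $Q_{-l}\nu_a$ are $O(1)$.

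Sample $l$ now appears only through $r_lu_l$ and $r_l^2$. Given the other samples, these have expectations $-\frac12\nabla\risk_a(w_{-l})$ and $\risk_a(w_{-l})$. After this integration we put the sample back. The vector
\[
\tfrac12G^{1/2}\nabla\risk_a(v)=(\nu_a^\T v-y_a)\,G^{1/2}\nu_a+G^{1/2}S_av
\]
is $O(1)$ at $v=w_{-l}$, and by \eqref{eq:small} it changes by $O(N^{-1/2})$ when $v$ moves to $w$. The same is true of $G^{1/2}h(v)$ and $Dh(v)$. Inside the trace, (F3) replaces $Q_{-l}$ by $Q$ and $G$ by $R$. Finally $\risk_a(w_{-l})\simeq\varepsilon_a$ by \eqref{eq:conc}. Summing over the $N\rho_a$ samples of each group yields
\[
\E\big[w^\T Gh(w)\big]\simeq-\frac12\sum_a\delta_a\,\E\big[\nabla\risk_a(w)^\T Gh(w)\big]+\frac1N\,\E\tr\big(H\,Dh(w)\,Q\big).
\]
This is the claim, because $w+\frac12\sum_a\delta_a\nabla\risk_a(w)=G^{-1}(w-\bar w)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ridge}}
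\label{app:three}

By (F1) and H\"older's inequality, the function $\chi(v)=\E_ze^{\imath z^\T v}$ has bounded derivatives of orders one to three. In view of \eqref{eq:conc}, it suffices to prove the three estimates in expectation.

\paragraph{Mean.} Lemma~\ref{lem:stein} with $h(v)=\nu_a$ gives $\E\,\nu_a^\T w\simeq\nu_a^\T\bar w$.

\paragraph{Variance.} Take $h(v)=S_a(v+\bar w)$ and put $\eta_a=\delta_a\varepsilon_a/\rho_a$. The matrix $H$ is deterministic and bounded, so Lemmas~\ref{lem:stein} and~\ref{lem:trace} give
\begin{equation}
\label{eq:variance}
\E\,w^\T S_aw-\bar w^\T S_a\bar w\simeq\tfrac1N\tr HS_aR=\frac{[\mathcal T\eta]_a}{\delta_a}.
\end{equation}
Since $\nu_a^\T w\simeq\nu_a^\T\bar w$, the left-hand side is $\simeq\varepsilon_a-\bar\varepsilon_a$, where $\bar\varepsilon_a=\risk_a(\bar w)$. Multiplying by $\delta_a$, we get $(\D_\rho-\mathcal T)\eta\simeq\D_\delta\bar\varepsilon$. By Lemma~\ref{lem:trace}, $\mathcal T\eta\simeq\mathcal K\D_\delta\bar\varepsilon=\D_\delta\omega$. Both sides of \eqref{eq:variance} are therefore $\simeq\omega_a$.

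\paragraph{Law.} For $t\in[0,1]$, let $w_t=\bar w+t(w-\bar w)$ and $\varphi(t)=\E\chi(w_t)$. Take $h(v)=(\nabla\chi)(\bar w+t(v-\bar w))$, for which $Dh(w)=-t\,\E_z[zz^\T e^{\imath z^\T w_t}]$. Lemma~\ref{lem:stein} gives, uniformly in $t$,
\[
\varphi'(t)=\E\big[(w-\bar w)^\T h(w)\big]\simeq-t\,\E\Big[e^{\imath z^\T w_t}\,\tfrac1Nz^\T QHz\Big]\simeq-t\,\omega_a\,\varphi(t).
\]
The last step uses $\frac1Nz^\T QHz\simeq\frac1N\tr HS_aQ\simeq\frac1N\tr HS_aR\simeq\omega_a$. Thus the derivative of $e^{\omega_at^2/2}\varphi(t)$ is $O(N^{-1/2})$ on $[0,1]$, and $\varphi(1)\simeq e^{-\omega_a/2}\varphi(0)$. \qed

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}

\paragraph{The intercepts.} Fix $\theta$ and let $y_a=\theta^\T\mathcal Y_a$. We use the familiar device of coding an intercept as a large constant feature. For $L>0$, apply Proposition~\ref{prop:ridge} in dimension $d=N+k$ to
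\[
u_l=(F_ix_l,\,Le_i),\qquad \nu_a=(F_i\mu_a,\,Le_i),\qquad z=(F_i(\x-\mu_a),\,0).
\]
The vectors $z_l$ and $z$ are concentrated, by Assumption~\ref{ass:data} and because $F_i$ is bounded. The new coordinates have zero variance, so $\delta$ and $\kappa$ are those of Section~\ref{sec:general}.

Write the parameter as $(v,\beta/L)$. Apart from a term $\|\beta\|^2/L^2$ in each, the cost defining $w$ is \eqref{eq:empirical} and the cost defining $\bar w$ is
\begin{equation}
\label{eq:population}
v^\T R^{-1}v+\sum_{a=(i,j)}\delta_a\big(y_a-v^\T F_i\mu_a-\beta_i\big)^2 .
\end{equation}
Both \eqref{eq:empirical} and \eqref{eq:population} are strictly convex quadratics in $(v,\beta)$. So, for fixed $p$ and $X$, the minimizers converge to those of \eqref{eq:empirical} and \eqref{eq:population} as $L\to\infty$. Every quantity in Proposition~\ref{prop:ridge} is a continuous function of these minimizers in which $L$ does not otherwise appear. The constants do not depend on the means, and hence not on $L$. By Fatou's lemma, the three estimates hold in the limit.

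\paragraph{The formulas.} Let $(\bar v,\bar\beta)$ minimize \eqref{eq:population}. Minimizing over $\beta$ performs the centering \eqref{eq:centering} and leaves $v^\T R^{-1}v+\|{\bf Y}\theta-\mathbb M^\T v\|^2$. Hence
\[
\bar v=R\,\mathbb M\,\Gamma\,{\bf Y}\theta,\qquad {\bf Y}\theta-\mathbb M^\T\bar v=\Gamma\,{\bf Y}\theta,\qquad F_i^\T\bar v=B_i\theta .
\]
The residual $y_a-\bar v^\T F_i\mu_a-\bar\beta_i$ therefore equals $\delta_a^{-1/2}[\Gamma{\bf Y}\theta]_a$. In the limit $L\to\infty$, this gives
\[
\nu_a^\T\bar w=\theta^\T\mathfrak m_a,\qquad
\bar w^\T S_a\bar w=\theta^\T B_i^\T\Sigma_aB_i\theta,\qquad
z^\T\bar w=\theta^\T B_i^\T(\x-\mu_a),
\]
and, by the definition of $\mathcal V_a$,
\[
\omega_a=\sum_{a'}\kappa_{aa'}\Big([\Gamma{\bf Y}\theta]_{a'}^2+\delta_{a'}\bar v^\T S_{a'}\bar v\Big)=\theta^\T\Omega_a\theta .
\]
The $\kappa_{aa'}$ are nonnegative by Lemma~\ref{lem:trace}, so $\Omega_a\succeq0$. The a priori bounds on $\bar w$, $\nu_a^\T\bar w$ and $\omega_a$ show that $B_i$, $\mathfrak m$ and $C_a$ are bounded.

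\paragraph{Conclusion.} By Proposition~\ref{prop:form}, $\theta^\T g_i(\x)$ is the limit of $\nu_a^\T w+z^\T w$. Given $X$, this variable has mean $\nu_a^\T w$ and variance $w^\T S_aw$, and its characteristic function at $1$ is $e^{\imath\nu_a^\T w}\E_ze^{\imath z^\T w}$. Proposition~\ref{prop:ridge} now gives (ii), and gives (i) by polarization in $\theta$.

By (ii), the characteristic functions of $g_i(\x)$ and $\mathcal N(\mathfrak m_a,C_a)$ differ by
\[
e^{\imath\theta^\T\mathfrak m_a-\frac12\theta^\T\Omega_a\theta}
\Big(\E\,e^{\imath\theta^\T B_i^\T(\x-\mu_a)}-e^{-\frac12\theta^\T B_i^\T\Sigma_aB_i\theta}\Big)+O(p^{-1/2}).
\]
The first factor has modulus at most one and bounded away from zero. All the laws involved have bounded second moments and are thus tight. This proves (iii). \qed

\subsection{Agreement with the original normalization}
\label{app:agreement}

This section only serves Remark~\ref{rem:original}. In \citep{TCT20}, the traces in \eqref{eq:delta} and \eqref{eq:kappa} are written with $G$ in place of $R$, and with $S_a+\nu_a\nu_a^\T$ in place of some of the $S_a$, where $\nu_a=F_i\mu_a$. Let $\delta'$ solve that version of \eqref{eq:delta}. Then $\delta'_a\le\rho_a$ and $\delta'_a\nu_a^\T G(\delta')\nu_a\le1$, so (F3) gives $\psi(\delta')=\rho+O(1/N)$. In particular $\delta'$ is bounded away from zero, and $\delta'=\delta+O(1/N)$ by \eqref{eq:stability}. The same bounds show that the two matrices called $\bar T$ and $\mathcal T$ in that article both equal our $\mathcal T$ up to $O(1/N)$.

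Finally, $\partial\bar w/\partial\delta_a=-\frac12G\nabla\risk_a(\bar w)$. Hence $\bar w$ and its inner products with the means are Lipschitz in $\delta$, uniformly in the means and so in $L$. It follows that $\mathfrak m$ and $C_a$ change by $O(1/N)$. In the same way, they change by $o(1)$ if $\rho$ is replaced by its limit.

\end{document}
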